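# Sharp Thresholds for Finite Length of the Inexact Three-Operator Splitting Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract:** The inexact three-operator splitting algorithm converges when its errors are summable. We ask when its steps are summable as well. We consider convex minimization in finite dimensions, with constant stepsize and relaxation parameter. We assume that one of the three operators, or the inverse of one of the two that enter through resolvents, is uniformly monotone on bounded sets with a modulus of order $t^p$. For $2\le p<4$, the iterates have finite length if the errors belong to $\ell^{2-p/2}$, or if they are $O(k^{-\alpha})$ with $\alpha>2-2/p$. One family of examples in the plane shows that none of the numbers $4$, $2-p/2$ and $2-2/p$ can be improved. Thus summable errors always preserve finite length when $p=2$ and can destroy it when $2<p<4$, while for $p\ge4$ even exact runs can have infinite length.

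**Keywords:** inexact three-operator splitting; finite length; uniformly monotone operator; self-contracted sequence; lower bound

**AMS Subject Classification:** 47H05; 65K05; 90C25

## 1. Introduction

Splitting methods solve a problem made of several terms by handling one term at a time. The forward-backward and Douglas-Rachford algorithms [1–3] are the standard methods for two terms. Davis and Yin [4] combined them into a method for the inclusion

$$0\in Ax+Bx+Cx, \tag{1}$$

where $A$ and $B$ are maximally monotone operators on a Hilbert space $H$ and $C$ is $\beta$-cocoercive. With $A=\partial g$, $B=\partial h$ and $C=\nabla f$, the method applies to the convex problem

$$\min_{x\in H}\ f(x)+g(x)+h(x). \tag{2}$$

Zong, Tang and Cho [5] allowed an error in each of the three operator evaluations (Algorithm 1). For summable errors, they proved that the fixed point residuals tend to zero and that the iterates converge weakly. They also proved strong convergence of $\{x_A^k\}$ and $\{x_B^k\}$ when $A$ or $B$ is uniformly monotone on bounded sets or $C$ is demiregular. Without additional assumptions, strong convergence can fail [6,7].

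In finite dimensions weak and strong convergence coincide, and a natural next question is whether summable errors produce summable steps, that is, a trajectory of finite length. The estimates in [5] give only square summability. The residual rates for inexact iterations in [8,9] are not summable. Neither is the rate $o(1/k)$ obtained in [10] for the exact Douglas-Rachford algorithm with a Lipschitz gradient and a small stepsize.

Finite length is usually proved in one of two ways. The first uses the Kurdyka-Łojasiewicz inequality; see [11,12] for descent methods with errors and [13] for the Douglas-Rachford algorithm. That inequality can fail for convex functions in the plane [14]. The second uses the rectifiability of self-contracted curves, due to Manselli and Pucci [15] and to Daniilidis, David, Durand-Cartagena and Lemenant [16]; see [17] for relaxations of this notion. It covers the exact proximal point algorithm [16], and the exact gradient and forward-backward algorithms with stepsize at most $\beta$ [18,19]. Errors destroy self-contractedness. So does the second resolvent: for two lines at a small angle, the Douglas-Rachford iterates follow a slowly shrinking spiral [20].

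We determine how far the conclusions of [5] can be strengthened in this direction. We treat (2) in $\mathbb R^d$ with constant parameters, under uniform monotonicity of power type $p$ (Definition 2). For $d\ge2$, Theorems 1 and 2 answer the question "is finite length guaranteed?" as follows.

| | no errors | errors in $\ell^s$ | errors $O(k^{-\alpha})$ |
|---|---|---|---|
| $p=2$ | yes | iff $s\le1$ | iff $\alpha>1$ |
| $2<p<4$ | yes | iff $s\le 2-p/2$ | iff $\alpha>2-2/p$ |
| $p\ge4$ | no | no | no |

The first row includes the inexact forward-backward algorithm for (2) with $h=0$, with no further condition on $f$ or $g$. The second row exhibits a property of the exact algorithm that summable errors do not preserve.

Section 2 contains the definitions and four lemmas, including a perturbed form of the rectifiability theorem. Section 3 proves the positive result and the matching lower bounds. Section 4 concludes.

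---

**Algorithm 1:** The inexact three-operator splitting algorithm of [5], with constant relaxation

**Input:** $z^0\in H$, $\gamma>0$, $\lambda>0$. For $k=0,1,2,\dots$:

1. $x_B^k=J_{\gamma B}z^k+e_B^k$;
2. $x_A^k=J_{\gamma A}\big(2x_B^k-z^k-\gamma(Cx_B^k+e_C^k)\big)+e_A^k$;
3. $z^{k+1}=z^k+\lambda(x_A^k-x_B^k)$.

---

## 2. Preliminaries

The following assumptions are in force unless stated otherwise. The space is $H=\mathbb R^d$. The functions $g,h$ are proper, lower semicontinuous and convex, and $f$ is convex with a $\beta$-cocoercive gradient. We put $A=\partial g$, $B=\partial h$, $C=\nabla f$ and assume that (1) has a solution. The parameters satisfy

$$\gamma>0,\qquad 0<\lambda<2-\frac{\gamma}{2\beta}. \tag{3}$$

This range contains all constant parameters allowed in [5]. We write $J_M=(I+M)^{-1}$ and

$$\varepsilon_k=\|e_A^k\|+\|e_B^k\|+\|e_C^k\|.$$

The letter $K$ denotes a positive constant that may change from line to line and does not depend on the running indices or points.

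**Definition 1.** (Length) The length of a sequence $\{z^k\}$ is $\sum_k\|z^{k+1}-z^k\|$.

**Definition 2.** (Power type) Let $p\ge2$. An operator $M:H\to2^H$ has *power type $p$* if, for every bounded subset of its graph, there is $\mu>0$ such that

$$\langle x-x',u-u'\rangle\ge\mu\|x-x'\|^p \tag{4}$$

for all $(x,u)$ and $(x',u')$ in that subset.

If $g$ is strongly convex, then $\partial g$ has power type $2$. If $\nabla g$ is Hölder continuous with exponent $\nu\in(0,1]$, then $(\partial g)^{-1}$ has power type $1+1/\nu$ ([21], Corollary 18.14).

**Definition 3.** (Self-contracted sequence) A sequence $P_0,\dots,P_L$ is *self-contracted* if $\|P_l-P_{i+1}\|\le\|P_l-P_i\|$ whenever $i<l$.

A sufficient condition is that $\langle P_{i+1}-P_i,P_l-P_{i+1}\rangle\ge0$ whenever $i<l$. The diameter of a self-contracted sequence is at most $2\|P_L-P_0\|$, so the rectifiability theorem takes the following form.

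**Lemma 1.** ([16]; see also [15]) *There is $\kappa\ge1$, depending only on $d$, such that every self-contracted sequence $P_0,\dots,P_L$ in $\mathbb R^{d+1}$ has length at most $\kappa\|P_L-P_0\|$.*

We need a version that tolerates perturbations. The idea is to store the perturbations in one extra coordinate.

**Lemma 2.** *Let $w_0,\dots,w_N$ and $v_0,\dots,v_{N-1}$ be in $\mathbb R^d$, and let $\eta_0,\dots,\eta_{N-1}\ge0$. Suppose that, for $0\le k<n\le N$,*

$$\|w_{k+1}-w_k-v_k\|\le\eta_k,\qquad \langle v_k,w_n-w_{k+1}\rangle\ge-\|v_k\|\sum_{j=k}^{n-1}\eta_j. \tag{5}$$

*Then $\sum_k\|v_k\|\le2\kappa\|w_N-w_0\|+8\kappa^2\sum_k\eta_k$.*

**Proof.** Put $M=2\kappa$ and $\xi_k=w_{k+1}-w_k-v_k$. Start at $(w_0,0)\in\mathbb R^{d+1}$ and, for $k=0,\dots,N-1$, take the three successive steps

$$(\xi_k,\,M\eta_k),\qquad (v_k,\,\|v_k\|/M),\qquad (0,\,M\eta_k).$$

We check the sufficient condition that follows Definition 3.

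All steps, and hence all sums of steps, lie in the convex cone $\{(v,t):\|v\|\le Mt\}$. Steps of the first and third kinds have nonnegative inner product with every element of this cone.

The step $(v_k,\|v_k\|/M)$ ends above $w_{k+1}$. The displacement from its endpoint to a later vertex has, for some $n>k$, one of the forms

$$(w_n-w_{k+1},\,t)\ \text{ with } t\ge M\sum_{j=k}^{n-1}\eta_j,\qquad (w_n+\xi_n-w_{k+1},\,t)\ \text{ with } t\ge M\sum_{j=k}^{n}\eta_j.$$

In both cases, (5) shows that its inner product with the step is nonnegative.

The vertices are therefore self-contracted. For $\ell=\sum_k\|v_k\|$, Lemma 1 gives

$$\ell\le\kappa\Big(\|w_N-w_0\|+\frac{\ell}{M}+2M\sum_k\eta_k\Big).$$

Since $\kappa/M=1/2$, the assertion follows. $\square$

The next lemma is a form of the transportation formula of Burachik, Sagastizábal and Svaiter [22].

**Lemma 3.** *Let $M$ be maximally monotone, let $(x_0,b_0),(x_1,b_1)\in\operatorname{gra}M$, and let $(x_t,b_t)=(1-t)(x_0,b_0)+t(x_1,b_1)$ with $t\in[0,1]$. Then*

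$$\|J_M(x_t+b_t)-x_t\|^2\le t(1-t)\langle x_1-x_0,b_1-b_0\rangle.$$

**Proof.** Put $\xi=J_M(x_t+b_t)-x_t$. Then $(x_t+\xi,b_t-\xi)\in\operatorname{gra}M$, so $\langle x_t+\xi-x_i,b_t-\xi-b_i\rangle\ge0$ for $i=0,1$. Add these two inequalities with weights $1-t$ and $t$. $\square$

To each $z\in H$ we attach the vectors

$$x=J_{\gamma B}z,\quad b=z-x,\quad c=\gamma Cx,\quad y=J_{\gamma A}(x-b-c),\quad a=x-b-c-y.$$

They are Lipschitz functions of $z$, with constants depending only on $\gamma/\beta$. They satisfy $b\in\gamma Bx$ and $a\in\gamma Ay$. We set

$$Gz=x-y=a+b+c,\qquad T=I-G,\qquad S=I-\lambda G.$$

Thus $T$ is the Davis-Yin operator and $S$ is one exact step of Algorithm 1. Since (1) has a solution, $\operatorname{Fix}(T)\ne\emptyset$ [4].

For two points $z,z'$, let $\Delta$ denote the value at $z'$ minus the value at $z$, and put

$$Q(z,z')=\|\Delta G\|^2+\langle\Delta y,\Delta a\rangle+\langle\Delta x,\Delta b\rangle+\langle\Delta x,\Delta c\rangle.$$

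All four terms are nonnegative, and the last is at least $(\beta/\gamma)\|\Delta c\|^2$. The following lemma is the averagedness estimate of [4,23] with these terms retained.

**Lemma 4.** *There is $K=K(\gamma,\lambda,\beta)$ such that, for all $z,z'\in H$,*

$$Q(z,z')\le K\big(\|z-z'\|^2-\|Sz-Sz'\|^2\big).$$

*In particular, $S$ is nonexpansive.*

**Proof.** Expanding $\langle\Delta y,\Delta a\rangle=\langle\Delta x-\Delta G,\Delta G-\Delta b-\Delta c\rangle$ gives $\langle\Delta G,\Delta z\rangle=Q-\langle\Delta G,\Delta c\rangle$. Hence

$$\|\Delta z\|^2-\|\Delta S\|^2=\lambda\big(2Q-\lambda\|\Delta G\|^2-2\langle\Delta G,\Delta c\rangle\big).$$

By (3), there is $\vartheta\in(0,1)$ with $\lambda+\gamma/(2\vartheta\beta)<2$. It remains to insert

$$2\langle\Delta G,\Delta c\rangle\le2\vartheta\langle\Delta x,\Delta c\rangle+\frac{\gamma}{2\vartheta\beta}\|\Delta G\|^2.\qquad\square$$

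## 3. The Length of the Inexact Three-Operator Splitting Algorithm

We first give conditions for finite length. We then show that their exponents are optimal.

**Theorem 1.** *Under the assumptions of Section 2, let $2\le p<4$, and let at least one of $A,B,C,A^{-1},B^{-1}$ have power type $p$. Suppose that the errors in Algorithm 1 satisfy one of the following conditions:*

- *(a) $\sum_k\varepsilon_k^{\,2-p/2}<+\infty$;*
- *(b) $\varepsilon_k=O(k^{-\alpha})$ for some $\alpha>2-2/p$.*

*Then:*

1. *$\sum_k\|Tz^k-z^k\|<+\infty$.*
2. *The sequences $\{z^k\}$, $\{x_A^k\}$ and $\{x_B^k\}$ have finite length.*
3. *If $p=2$ and (4) holds with one constant $\mu$ on the whole graph, then, for every $z^*\in\operatorname{Fix}(T)$,*
$$\sum_k\|z^{k+1}-z^k\|\le K\Big(\|z^0-z^*\|+\sum_k\varepsilon_k\Big),$$
*where $K$ depends only on $d,\gamma,\lambda,\beta,\mu$.*

**Proof.** We show that one of the primal and dual variables moves little, and we apply Lemma 2 to the other.

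*Step 1. Normalization.* Both (a) and (b) imply $\sum_k\varepsilon_k<+\infty$. As in [5], the Lipschitz continuity of $J_{\gamma A}$ and $C$ gives

$$z^{k+1}=Sz^k+e^k,\qquad\|e^k\|\le K\varepsilon_k.$$

Fix $z^*\in\operatorname{Fix}(T)$. The closed ball $\mathbb B$ with center $z^*$ and radius $\rho=\|z^0-z^*\|+\sum_k\|e^k\|$ contains every $z^k$, and $S(\mathbb B)\subset\mathbb B$. We may assume that $\rho>0$.

Divide all iterates and errors by $2\rho$, and replace each $M\in\{A,B,C\}$ by $M(2\rho\,\cdot)/(2\rho)$. This preserves the assumptions and the constant $\beta$, and it preserves $\mu$ when $p=2$. We may therefore assume that $\mathbb B$ has diameter $1$.

Define functions $u,w,\xi$ of $z$ as follows.

- Case I: $A$, $B$ or $C$ has power type $p$. Put $(u,w,\xi)=(x,\ b+c,\ x)$.
- Case II: $A^{-1}$ or $B^{-1}$ has power type $p$. Put $(u,w,\xi)=(b,\ x,\ b+c)$.

In both cases,

$$\|u(z')-u(z)\|\le K\,Q(z,z')^{1/p}\qquad(z,z'\in\mathbb B). \tag{6}$$

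For $B$, $C$ and $B^{-1}$, this is immediate from (4). For $A$ and $A^{-1}$, use in addition $\Delta x=\Delta y+\Delta G$ and $\Delta b=\Delta G-\Delta a-\Delta c$. The extra terms satisfy $\|\Delta G\|+\|\Delta c\|\le KQ^{1/2}\le KQ^{1/p}$, because $Q$ is bounded on $\mathbb B\times\mathbb B$ by Lemma 4.

For $z\in\mathbb B$, put

$$r(z)=\|Sz-z\|,\qquad\sigma(z)=\|u(Sz)-u(z)\|+\|G(Sz)-Gz\|+\|c(Sz)-c(z)\|.$$

Then $r\le1$ and $\sigma\le Kr$. For the pair $(z,Sz)$, the definitions give in both cases

$$\|\Delta w-\Delta z\|\le\sigma(z),\qquad\|\Delta(G-\xi)\|\le\sigma(z). \tag{7}$$

*Step 2. An estimate for $\sigma$.* For $p>2$, let $X_j=j^{-2/(p-2)}$ for $j\ge1$. For $p=2$, let $X_1=1$ and $X_j=0$ for $j\ge2$. Since $p<4$, we have $\sum_jX_j<+\infty$. Define

$$\varphi_j(z)=\min\{\|z-S^jz\|,\ X_j\}.$$

Because $S$ is nonexpansive,

$$\varphi_j(Sz)\le\varphi_j(z),\qquad|\varphi_j(z)-\varphi_j(z')|\le\min\{2\|z-z'\|,\ X_j\}. \tag{8}$$

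Let $z\in\mathbb B$ with $r=r(z)>0$, and put

$$m=\lfloor r^{2/p-1}\rfloor\ge1,\qquad\Gamma=\sum_{j=1}^m\big(\varphi_j(z)-\varphi_j(Sz)\big).$$

We claim that for every $\delta>0$ there is $K_\delta$, independent of $z$, such that

$$\sigma(z)\le\delta r+K_\delta\Gamma. \tag{9}$$

For $1\le j\le m$, we have $\|Sz-S^{j+1}z\|\le\|z-S^jz\|\le jr\le X_j$. Lemma 4 therefore gives

$$Q_j:=Q(z,S^jz)\le Kjr\big(\varphi_j(z)-\varphi_j(Sz)\big).$$

Hence $Q_1\le Kr\Gamma$ and $\sum_{j=1}^mQ_j\le Kmr\Gamma$. Choose an integer $l\in(m/2,m]$ with $Q_l\le Kr\Gamma$, and put $\tilde z=z+(S^lz-z)/l$. Then

$$\|\tilde z-Sz\|=\frac\lambda l\Big\|\sum_{j=1}^{l-1}\big(G(S^jz)-Gz\big)\Big\|\le\lambda\Big(\frac1l\sum_{j=1}^{l-1}Q_j\Big)^{1/2}\le K\sqrt{r\Gamma}.$$

Apply Lemma 3 to $\gamma B$ with $t=1/l$. Since $x+b=z$, it gives for both $u=x$ and $u=b$

$$\Big\|u(\tilde z)-u(z)-\frac{u(S^lz)-u(z)}l\Big\|\le\sqrt{Q_l}\le K\sqrt{r\Gamma}.$$

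Moreover, (6) and $1/l\le4r^{1-2/p}$ give

$$\frac1l\|u(S^lz)-u(z)\|\le Kr^{1-1/p}\Gamma^{1/p}.$$

The function $u$ is Lipschitz, and the last two terms of $\sigma(z)$ are at most $K\sqrt{Q_1}$. Consequently,

$$\sigma(z)\le K\big(r^{1/2}\Gamma^{1/2}+r^{1-1/p}\Gamma^{1/p}\big).$$

Young's inequality yields (9).

*Step 3. An inequality for exact orbits.* Let $z\in\mathbb B$. In this step, a subscript $j$ denotes evaluation at $S^jz$, and $v_j=-\lambda G_j$. The norms $r_j=\|v_j\|$ are nonincreasing. We claim that

$$\langle v_0,w_n-w_0\rangle\ge\sum_{j=0}^{n-1}r_j(r_j-5\sigma_j)\qquad(n\ge1). \tag{10}$$

Put $\xi'=G-\xi$. There are convex functions $F_1,F_2$ such that

$$\xi\in\partial F_1(w),\qquad\xi'\in\partial F_2(w-G).$$

In Case II, $(w-G,\xi')=(y,a)$, and we take $F_1=\gamma(h+f)$ and $F_2=\gamma g$. In Case I, $(w-G,\xi')=(-a,-y)$, and we take the conjugates $F_1=(\gamma h+\gamma f)^*$ and $F_2=(\gamma g)^*(-\,\cdot)$.

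The subgradient inequality gives

$$\langle\xi_0,w_n-w_0\rangle\le F_1(w_n)-F_1(w_0)\le\sum_{j<n}\langle\xi_{j+1},w_{j+1}-w_j\rangle.$$

Adding the corresponding inequality for $F_2$ and summing by parts, we obtain

$$\begin{aligned}\langle G_0,w_n-w_0\rangle&\le\sum_{j<n}\langle G_{j+1},w_{j+1}-w_j\rangle-\sum_{j<n}\langle\xi'_{j+1}-\xi'_0,G_{j+1}-G_j\rangle\\&=\sum_{j<n}\Big(\langle G_{j+1},w_{j+1}-w_j\rangle+\langle G_j-G_n,\xi'_{j+1}-\xi'_j\rangle\Big).\end{aligned}$$

Multiply by $-\lambda$. By (7) and $\|v_{j+1}-v_j\|\le2\sigma_j$,

$$\langle v_{j+1},w_{j+1}-w_j\rangle\ge r_j^2-3r_j\sigma_j,\qquad\langle v_j-v_n,\xi'_{j+1}-\xi'_j\rangle\ge-2r_j\sigma_j.$$

This proves (10).

*Step 4. The contribution of the errors.* Under (a), put $m_k=+\infty$ and $\tau_k=0$. Under (b), we may assume $p>2$, since (b) implies (a) when $p=2$. We then choose $q\in(1-2/p,\ \alpha-1)$ and put $m_k=\lceil(k+1)^q\rceil$ and $\tau_k=m_k^{-p/(p-2)}$. In both cases $\sum_k\tau_k<+\infty$. Define

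$$\omega_k(t)=\sum_{j\le m_k}\min\{t,X_j\},\qquad\zeta_k=\sum_{j>m_k}X_j,\qquad\Psi_k=\zeta_k+\sum_{j\le m_k}\varphi_j,$$

$$\pi_k=2\omega_k(\|e^k\|)+\zeta_k-\zeta_{k+1}.$$

Under (a), we have $\omega_k(t)\le Kt^{2-p/2}$ for $0<t\le1$, as is seen by splitting the sum at $j=t^{1-p/2}$. Under (b), we have $\omega_k(\|e^k\|)\le m_k\|e^k\|=O(k^{q-\alpha})$. In both cases $\sum_k\pi_k<+\infty$.

Clearly $0\le\Psi_{k+1}\le\Psi_k$ and $\Psi_k\circ S\le\Psi_k$. For $z\in\mathbb B$ and $k\ge0$, we have

$$\big(\sigma(z)-\delta r(z)\big)_+\le K_\delta\big(\Psi_k(z)-\Psi_{k+1}(Sz)+\tau_k\big). \tag{11}$$

This is trivial if $r(z)=0$, and it follows from (9) if $m\le m_k$. If $m>m_k$, then $r(z)\le\tau_k$, and it follows from $\sigma\le Kr$.

Fix $k<n$, and let $\hat z^j=S^{j-k}z^k$ for $j\ge k$. Then

$$\|\hat z^n-z^n\|\le\sum_{j=k}^{n-1}\|e^j\|. \tag{12}$$

The function $\omega_k$ is nondecreasing and subadditive, and $\omega_k\le\omega_j$ for $j\ge k$. By (8) and (12),

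$$|\Psi_n(\hat z^n)-\Psi_n(z^n)|\le2\omega_k(\|\hat z^n-z^n\|)+\zeta_k-\zeta_n\le\sum_{j=k}^{n-1}\pi_j. \tag{13}$$

Put

$$\chi_k=\Psi_k(z^k)-\Psi_{k+1}(z^{k+1})+\pi_k+\tau_k+\|e^k\|.$$

Taking $n=k+1$ in (13) shows that $\chi_k\ge\|e^k\|$, and telescoping shows that $\sum_k\chi_k<+\infty$. Summing (11) along $\hat z^k,\dots,\hat z^{n-1}$ and using (13), we get

$$\sum_{j=k}^{n-1}\big(\sigma(\hat z^j)-\delta r(\hat z^j)\big)_+\le K_\delta\sum_{j=k}^{n-1}\chi_j. \tag{14}$$

*Step 5. Conclusion.* Take $\delta=1/(96\kappa^2)$. From now on, let $w_k=w(z^k)$, $v_k=Sz^k-z^k$ and $r_k=\|v_k\|$. By (7), the Lipschitz continuity of $w$, and (14) with $n=k+1$,

$$\|w_{k+1}-w_k-v_k\|\le\delta r_k+K_\delta\chi_k. \tag{15}$$

Apply (10) to the exact orbit of $z^k$. Since $r(\hat z^j)\le r_k$ and $5\delta<1$, the estimates (12) and (14) give

$$\langle v_k,w_n-w_k\rangle\ge(1-5\delta)r_k^2-K_\delta r_k\sum_{j=k}^{n-1}\chi_j.$$

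By (15), $\langle v_k,w_{k+1}-w_k\rangle\le(1+\delta)r_k^2+K_\delta r_k\chi_k$. Subtracting, we see that (5) holds with $\eta_j=6\delta r_j+K_\delta\chi_j$, for a suitable $K_\delta$. Lemma 2 yields

$$\sum_{k<N}r_k\le2\kappa\|w_N-w_0\|+\frac12\sum_{k<N}r_k+8\kappa^2K_\delta\sum_{k<N}\chi_k.$$

Since $\|w_N-w_0\|\le K$ and $r_k=\lambda\|Tz^k-z^k\|$, assertion 1 follows.

We have $\|z^{k+1}-z^k\|\le r_k+K\varepsilon_k$. The points $x_B^k$ and $x_A^k$ lie within $K\varepsilon_k$ of $x(z^k)$ and $y(z^k)$, and $x,y$ are Lipschitz. This gives assertion 2.

In the setting of assertion 3, all constants above depend only on $d,\gamma,\lambda,\beta,\mu$. Also, $\sum_k\chi_k\le1+3\sum_k\|e^k\|\le5/2$ after the normalization. Undoing the normalization bounds the length by $K\rho$. $\square$

The next theorem gives the matching lower bounds. Its examples satisfy all five alternative hypotheses of Theorem 1 at once. They also satisfy all three conditions for strong convergence in Theorem 1(7) of [5].

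**Theorem 2.** *Let $H=\mathbb R^2$, $p>2$ and $\beta>0$. There are continuously differentiable convex functions $f,g,h$ such that $C$ is $\beta$-cocoercive, each of $A,B,C,A^{-1},B^{-1}$ has power type $p$, and $0$ is the only solution of (1). For all $\gamma,\lambda$ satisfying (3), Algorithm 1 has the following properties.*

1. *If $p\ge4$, then for every exact run with $z^0\ne0$ sufficiently close to $0$, the sequence $\{x_B^k\}$ has infinite length and $\sum_k\|Tz^k-z^k\|^{2-4/p}=+\infty$.*
2. *If $p<4$, there is a run with $\sum_k\varepsilon_k^s<+\infty$ for every $s>2-p/2$ in which $\{x_B^k\}$ has infinite length.*
3. *If $p<4$, there is a run with $\varepsilon_k=O(k^{-(2-2/p)})$ in which $\{x_B^k\}$ has infinite length.*

*In each of these runs, the errors are summable, $e_B^k=e_C^k=0$, and $\{z^k\}$ has infinite length. Assertions 1–3 remain true when $f$ is replaced by $0$.*

**Proof.** We build a problem that, at infinitely many scales, resembles the intersection of two lines at a small angle.

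*Step 1. The functions.* Identify $\mathbb R^2$ with $\mathbb C$. Put

$$R_1=\tfrac12,\qquad R_{n+1}=R_n^{2p},\qquad\theta_n=R_n^{p/2-1},\qquad L_n=e^{i\theta_n}\mathbb R.$$

Let $h_0$ be the indicator function of the real axis, and let

$$g_0(x)=\sup_{n\ge1}\ R_n\max\{0,\ \operatorname{dist}(x,L_n)-\theta_nR_{n+1}\}.$$

Both functions are convex and nonnegative, and they vanish at $0$. Put $\phi(x)=|x|^p/p$. Its gradient is Lipschitz on bounded sets and satisfies (4) globally with $\mu=2^{2-p}$. Define

$$g=\big((g_0+\phi)^*+\phi\big)^*,\qquad h=\big((h_0+\phi)^*+\phi\big)^*,\qquad f(x)=\frac1\beta\min_y\Big\{\phi(y)+\frac12|x-y|^2\Big\}.$$

Let $(F_0,F)$ be $(g_0,g)$ or $(h_0,h)$. By the sum rule, $\operatorname{gra}\partial F$ consists of the pairs $(x,u)$ with

$$u=v+\nabla\phi(y),\qquad x=y+\nabla\phi(u),\qquad(y,v)\in\operatorname{gra}\partial F_0. \tag{16}$$

Any two such pairs satisfy

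$$\langle\Delta x,\Delta u\rangle\ge2^{2-p}\big(|\Delta y|^p+|\Delta u|^p\big). \tag{17}$$

On bounded parts of the graph, $|\Delta x|\le|\Delta y|+K|\Delta u|$. Thus $\partial F$ and its inverse have power type $p$. Since $F\le\phi^*$, the function $F$ is finite. By (17), it is differentiable and its gradient is Hölder continuous with exponent $1/(p-1)$.

The operator $\nabla f=(I-J_{\nabla\phi})/\beta$ is $\beta$-cocoercive. It sends $x=y+\nabla\phi(y)$ to $\nabla\phi(y)/\beta$. Hence it has power type $p$, and $|\nabla f(x)|\le|x|^{p-1}/\beta$. Only cocoercivity and this last bound are used below, so the rest of the proof also applies to $f=0$.

All three gradients vanish at $0$, so $S0=0$, and $0$ is the only solution by strict monotonicity. Along an exact run, $|z^k|$ is nonincreasing and $Q(z^k,0)\to0$ by Lemma 4. Since $B$ and $B^{-1}$ both have power type $p$, every exact run converges to $0$.

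*Step 2. The map $S$ is close to a rotation.* Let $|z|\le1$, and write $z=y+\gamma v$ with $(y,v)\in\operatorname{gra}\partial F_0$. Then $|y|\le|z|$ and $\gamma|v|\le|z|$. The pair $(x,u)$ in (16) is therefore within $K|z|^{p-1}$ of $(y,v)$, and so

$$|J_{\gamma\partial F}z-J_{\gamma\partial F_0}z|\le K|z|^{p-1}.$$

It follows that

$$J_{\gamma B}z=\operatorname{Re}z+O(|z|^{p-1}),\qquad Tz=i\operatorname{Im}z+J_{\gamma\partial g_0}\bar z+O(|z|^{p-1}). \tag{18}$$

Put $\varrho_n=\min\{1,\gamma\}R_n$, and let $P_n$ be the projection onto $L_n$. We claim that

$$|J_{\gamma\partial g_0}z-P_nz|^2\le(1+\gamma)\theta_nR_{n+1}|z|\qquad(|z|\le\varrho_n). \tag{19}$$

Set $y=P_nz$, $v=(z-y)/\gamma$ and $x=J_{\gamma\partial g_0}z$. Then $|y|\le R_n$, $|v|\le R_n$ and $v\perp L_n$. For $j<n$, we have $\operatorname{dist}(y,L_j)\le\theta_jR_{j+1}$. For $j>n$, we have $\operatorname{dist}(y,L_j)\le\theta_n|y|$. Hence

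$$g_0(y)\le\theta_nR_{n+1}|y|.$$

The $n$-th term in the definition of $g_0$ gives

$$\langle v,x\rangle\le|v|\operatorname{dist}(x,L_n)\le g_0(x)+\theta_nR_{n+1}|v|.$$

Finally, the subgradient inequality $\langle z-x,y-x\rangle\le\gamma(g_0(y)-g_0(x))$ can be written as

$$|y-x|^2\le\gamma\big(g_0(y)+\langle v,x\rangle-g_0(x)\big).$$

These three inequalities prove (19).

We have $i\operatorname{Im}z+P_n\bar z=\frac12(1+e^{2i\theta_n})z$ and

$$1-\lambda+\tfrac\lambda2(1+e^{2i\theta_n})=e^{i\lambda\theta_n}+O(\theta_n^2).$$

By (18) and (19), for $|z|\le\varrho_n$,

$$|Sz-e^{i\lambda\theta_n}z|\le K\Big(\theta_n^2|z|+|z|^{p-1}+\sqrt{\theta_nR_{n+1}|z|}\Big). \tag{20}$$

Since $\theta_n^2=R_n^{p-2}$ and $\sqrt{R_{n+1}}=R_n^p$, there is a constant $K_0$ such that

$$|Sz-e^{i\lambda\theta_n}z|\le K_0\theta_n^2\varrho_n\qquad(|z|\le\varrho_n). \tag{21}$$

For $\varrho_{n+1}<|z|\le\varrho_n$, estimate (20) also gives $|Sz-z|\le K\sqrt{\theta_n}\,|z|$. Therefore

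$$|Sz|\ge|z|/2\quad\text{for all }z\text{ sufficiently close to }0. \tag{22}$$

*Step 3. Rotation produces length.* From now on $n$ is large, and in particular $\lambda\theta_n\le1$. Suppose that $N\lambda\theta_n\ge8$ and that $z_0,\dots,z_N$ satisfy

$$|z_0|\ge\varrho_n/2,\qquad|z_j|\le\varrho_n,\qquad|z_j-e^{ij\lambda\theta_n}z_0|\le\varrho_n/16. \tag{23}$$

By (18), $J_{\gamma B}z_j$ is within $\varrho_n/8$ of $\operatorname{Re}(e^{ij\lambda\theta_n}z_0)$. In each block of $\lceil2\pi/(\lambda\theta_n)\rceil$ consecutive indices, this real part takes a value at least $\varrho_n/4$ and a value at most $-\varrho_n/4$. Thus $J_{\gamma B}z_j$ travels at least $\varrho_n/4$ within each block. There are at least $N\lambda\theta_n/16$ disjoint blocks, so

$$\sum_{j<N}|J_{\gamma B}z_{j+1}-J_{\gamma B}z_j|\ge\frac{\lambda N\theta_n\varrho_n}{64}. \tag{24}$$

Put $N_n=\lfloor(16K_0\theta_n^2)^{-1}\rfloor$. By (21), an exact orbit that starts in the annulus $\varrho_n/2\le|z|\le\varrho_n$ satisfies (23) with $N=N_n$. For $z$ in this annulus, we obtain

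$$\sum_{j<N_n}|J_{\gamma B}S^{j+1}z-J_{\gamma B}S^jz|\ge K^{-1}R_n^{2-p/2}. \tag{25}$$

*Step 4. Proof of assertion 1.* The run converges to $0$, and by (22) its modulus is at most halved at each step. It therefore visits the annulus $\varrho_n/2\le|z|\le\varrho_n$ for every large $n$, at times tending to infinity. Since $p\ge4$, the right side of (25) is at least $K^{-1}$. Every tail of $\{x_B^k\}$ thus has length at least $K^{-1}$, and the total length is infinite.

Let $s=2-4/p\ge1$. By Hölder's inequality and $N_n\le KR_n^{2-p}$, the sum of $|Tz^k-z^k|^s$ over the $N_n$ steps in (25) is at least

$$K^{-1}N_n^{1-s}R_n^{s(2-p/2)}\ge K^{-1}R_n^{sp/2-p+2}=K^{-1}.$$

This series therefore diverges as well.

*Step 5. Proof of assertion 2.* Start at $0$ and treat all large $n$ in turn. At stage $n$, first take exact steps until $|z^k|\le\varrho_n$. Then repeat the following $\lceil R_n^{p/2-2}\rceil$ times: choose $e_A^k$ so that $z^{k+1}=\varrho_n$, and take $N_n$ exact steps.

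By (25), each stage adds at least $K^{-1}$ to the length of $\{x_B^k\}$. Each error in stage $n$ has norm at most $2\varrho_n/\lambda$. Hence

$$\sum_k\varepsilon_k^s\le K\sum_nR_n^{s-(2-p/2)}<+\infty\qquad(s>2-p/2).$$

*Step 6. Proof of assertion 3.* Put $k_n=\lceil R_n^{-p/2}\rceil$. For large $n$, the intervals $[k_n,4k_n]$ are disjoint. On these intervals, prescribe

$$z^k=\min\Big\{1,\ \frac k{k_n}-1,\ 4-\frac k{k_n}\Big\}\,\varrho_ne^{ik\lambda\theta_n},$$

and let $z^k=0$ for all other $k$. This is the run with errors $e_A^k=(z^{k+1}-Sz^k)/\lambda$. They vanish unless $k_n\le k<4k_n$ for some $n$. For such $k$, (21) and $p<4$ give

$$\lambda|e_A^k|\le\frac{\varrho_n}{k_n}+K_0\theta_n^2\varrho_n\le KR_n^{p-1}\le Kk^{-(2-2/p)}.$$

The points $z^{2k_n},\dots,z^{3k_n}$ satisfy (23) with $N=k_n$. By (24), they add at least $\lambda\min\{1,\gamma\}/64$ to the length of $\{x_B^k\}$.

In assertions 2 and 3 the errors are summable, because $2-p/2<1<2-2/p$. In all three runs $x_B^k=J_{\gamma B}z^k$, so $\{z^k\}$ has infinite length too. $\square$

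For $h=0$ and $e_B^k=0$, Algorithm 1 is the inexact forward-backward algorithm

$$z^{k+1}=(1-\lambda)z^k+\lambda\Big(J_{\gamma\partial g}\big(z^k-\gamma(\nabla f(z^k)+e_C^k)\big)+e_A^k\Big). \tag{26}$$

Here $B^{-1}$ has domain $\{0\}$, so it satisfies (4) with $p=2$ and $\mu=1$. Assertion 3 of Theorem 1 gives the next result.

**Corollary 1.** *Under the assumptions of Section 2 with $h=0$, there is $K=K(d,\gamma,\lambda,\beta)$ such that every run of (26) with summable errors and every minimizer $x^*$ of $f+g$ satisfy*

$$\sum_k\|z^{k+1}-z^k\|\le K\Big(\|z^0-x^*\|+\sum_k\varepsilon_k\Big).$$

**Remark 1.** For constant parameters, Corollary 1 extends the finite length results of [18,19] to summable errors and to all stepsizes and relaxation parameters in (3).

For $f=0$ and $e_C^k=0$, Algorithm 1 is the inexact Douglas-Rachford algorithm, and $\beta$ may be taken arbitrarily large.

**Corollary 2.** *Let $d\ge2$, $\gamma>0$, $\lambda\in(0,2)$ and $\nu\in(0,1]$. Consider the problems of Section 2 in which $f=0$ and $g$ or $h$ has a $\nu$-Hölder continuous gradient. For this class:*

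1. *$\{z^k\}$ has finite length in all exact runs if and only if $\nu>1/3$.*
2. *$\{z^k\}$ has finite length in all runs with summable errors if and only if $\nu=1$.*
3. *If $\nu>1/3$, then $\{z^k\}$ has finite length in all runs with $\varepsilon_k=O(k^{-\alpha})$ if and only if $\alpha>2/(1+\nu)$.*

**Proof.** Apply Theorems 1 and 2 with $p=1+1/\nu$, recalling that the gradients in (17) are $\nu$-Hölder continuous. For $d>2$, add $\|\cdot\|^{1+\nu}$ in the remaining variables to $g$ and $h$, and start these variables at $0$. For $\nu=1$, the necessity in assertion 3 follows from $g=h=0$ and $e_B^k=0$, for which $z^{k+1}-z^k=\lambda e_A^k$. $\square$

The last example also gives the necessity statements in the first row of the table in Section 1.

**Remark 2.** Two of the standing assumptions cannot be removed from Theorem 1, even for exact runs with $p=2$.

(I) *The operators must be subdifferentials.* Take $T$ from Theorem 2 with $p=4$ and $f=0$. It is firmly nonexpansive, so $T=J_{\gamma A'}$ for a maximally monotone operator $A'$. Algorithm 1 for the triple $(A',0,0)$ has the same sequences $\{z^k\}$, of infinite length.

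(II) *The dimension must be finite.* This is shown by a standard diagonal example. In $\ell^2$, let $g=h=0$, $f(x)=\frac12\sum_{n\ge1}4^{-n}x_n^2$, $\gamma=\lambda=1$ and $z^0=(1/n)_{n\ge1}$. Between iterations $4^{n-1}$ and $4^n$, the $n$-th coordinate moves by at least $(3/4-1/e)/n$.

## 4. Conclusions

For finite-dimensional convex problems with constant parameters and uniform monotonicity of power type $p$, we found how far the convergence theorem of [5] can be strengthened to finite length. Summable errors suffice for the whole class only when $p=2$. For $2<p<4$, the optimal summability exponent of the errors is $2-p/2$ and the critical decay exponent is $2-2/p$. For $p\ge4$, no accuracy requirement suffices, already in the plane. Theorem 1 is proved for a constant relaxation parameter, because its proof uses the powers of the single map $S$. We leave open whether it holds for the variable parameters $\lambda_k$ of [5].
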